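# A Dini Criterion for the General Iterative Methods for Uniformly Asymptotically Regular, Asymptotically Nonexpansive Semigroups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $E$ be a real Banach space that is $q$-uniformly convex with a uniformly Gâteaux differentiable norm, or whose dual is $q$-uniformly convex. Let $\{T(t)\}$ be a uniformly Lipschitzian, uniformly asymptotically regular semigroup on $E$ with a common fixed point. Suppose that $\operatorname{Lip}T(t)\le k(t)$ for $t\ge1$, where $k(t)\downarrow1$. Let $F$ be Lipschitzian and $\delta$-strongly accretive, let $f$ be $\alpha$-Lipschitzian, and let $\gamma\ge0$ satisfy $\gamma\alpha<\delta$. We show that if $\int_1^\infty(k(t)-1)^{1/q}\,dt/t<\infty$, then $x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nF)T(t_n)x_n$ converges strongly to the solution of the associated variational inequality whenever $\alpha_n\in[0,1]$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $t_n\to\infty$. No relation between $k(t_n)$ and $\alpha_n$ is needed. Conversely, if $\int_1^\infty\sqrt{k(t)-1}\,dt/t=\infty$, there is a counterexample in every smooth Banach space of dimension at least two. The criterion is therefore exact in Hilbert spaces and in $L^p$, $1<p<\infty$, of dimension at least two.

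## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space $E$. By a *semigroup* on $C$ we mean a family $\mathcal S=\{T(t):t\ge0\}$ of self-mappings of $C$ such that

(i) $T(0)=I$ and $T(s+t)=T(s)T(t)$;

(ii) every orbit $t\mapsto T(t)x$ is continuous;

(iii) $\sup_t\operatorname{Lip}T(t)<\infty$.

Its set of common fixed points is written $\operatorname{Fix}(\mathcal S)$. A *profile* is a nonincreasing function $k:[1,\infty)\to[1,\infty)$ with limit $1$. We say that $\mathcal S$ *has profile* $k$ if $\operatorname{Lip}T(t)\le k(t)$ for $t\ge1$. Such semigroups are asymptotically nonexpansive in the sense of Goebel and Kirk [1]. The semigroup is *uniformly asymptotically regular* (u.a.r.) if
$$\lim_{t\to\infty}\sup_{x\in D}\|T(h)T(t)x-T(t)x\|=0$$
for every $h\ge0$ and every bounded $D\subset C$.

For nonexpansive semigroups, Domínguez Benavides, López Acedo and Xu [2] and Aleyner and Reich [3] studied the Halpern-type process
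$$x_{n+1}=\alpha_nu+(1-\alpha_n)T(t_n)x_n. \tag{1.1}$$
Song and Xu [4] treated its viscosity version. Wangkeeree [5] considered the general method
$$x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nF)T(t_n)x_n \tag{1.2}$$
for u.a.r. nonexpansive semigroups on a reflexive space with a weakly sequentially continuous duality mapping. There $f$ is an $\alpha$-contraction, $F$ is $\delta$-strongly accretive and $\lambda$-strictly pseudocontractive, $\delta+\lambda>1$, and $\gamma\alpha<1-\sqrt{(1-\delta)/\lambda}$. Theorem 3.1 of [5] states that, under the conditions
$$\alpha_n\in[0,1],\qquad \alpha_n\to0,\qquad\sum_n\alpha_n=\infty,\qquad t_n\to\infty, \tag{1.3}$$
the iterates converge strongly to the solution $\tilde x\in\operatorname{Fix}(\mathcal S)$ of
$$\langle(F-\gamma f)\tilde x,J(x-\tilde x)\rangle\ge0\qquad(x\in\operatorname{Fix}(\mathcal S)), \tag{1.4}$$
where $J$ is the normalized duality mapping.

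The asymptotically nonexpansive case was studied by Lim and Xu [6] and by Chidume, Li and Udomene [7] for one mapping. Semigroups were treated by Zegeye, Shahzad and Daman [8], Ali and Ugwunnadi [9], and Wangkeeree and Preechasilp [10]. In the published results of this kind that we know, the excess of the Lipschitz constants over $1$ is either summable along the iteration or dominated by the step size, as in the Lim–Xu type condition
$$k(t_n)-1=o(\alpha_n). \tag{1.5}$$
Under (1.5) each late step is a contraction, so the arguments for nonexpansive mappings still apply.

In this paper we remove the link between $k(t_n)$ and $\alpha_n$. Say that $E$ is *of class $q$*, where $2\le q<\infty$, if either $E$ is $q$-uniformly convex with a uniformly Gâteaux differentiable norm, or $E^*$ is $q$-uniformly convex. Hilbert spaces and all $L^p$ spaces, $1<p<\infty$, are of class $2$. For u.a.r. semigroups with profile $k$ and a common fixed point we prove the following.

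* In a space of class $q$, the method (1.2) converges to $\tilde x$ under (1.3) alone, provided that
$$\int_1^\infty(k(t)-1)^{1/q}\,\frac{dt}t<\infty. \tag{1.6}$$
The operator $F$ need only be Lipschitzian and $\delta$-strongly accretive with $\gamma\alpha<\delta$ (Theorem 3.1).
* In every space of class $2$ and dimension at least two, (1.6) with $q=2$ is necessary for this conclusion to hold for all such semigroups. When it fails, we determine exactly which lower bounds $\alpha_n\ge1/A(t_n)$, with $\{t_n\}$ nondecreasing, restore convergence (Theorem 3.4 and Corollary 3.5).

Theorem 3.1 also contains [5, Theorem 3.1]. However, in those spaces of [5] that are not of any class $q$, we still need a condition of type (1.5). For $q>2$ we do not claim that the exponent $1/q$ is optimal.

Without (1.5), a single step may expand distances by far more than $\alpha_n$, and the usual one-step estimate is of no use. It is replaced by Lemma 2.5, which follows a polygonal path from the fixed point to the iterate on all dyadic scales at once. The underlying geometric idea is classical: a turn through a small angle costs length of the order of the squared angle, and small turns can accumulate across scales. See John [11] and Jones [12].

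## 2. Preliminaries

We use the following two hypotheses.

**(H1)** $E$ is reflexive with a weakly sequentially continuous duality mapping, or uniformly convex with a uniformly Gâteaux differentiable norm, or uniformly smooth.

**(H2)** $F:E\to E$ is $L$-Lipschitzian and $\langle Fx-Fy,J(x-y)\rangle\ge\delta\|x-y\|^2$ for all $x,y$. The mapping $f:C\to E$ is $\alpha$-Lipschitzian, $\gamma\ge0$, and $\gamma\alpha<\delta$. Moreover, $y-Fy+\gamma f(x)\in C$ for $x,y\in C$.

The last requirement keeps the iterates in $C$. It is automatic if $C=E$, or if $F=I$, $\gamma=1$ and $f(C)\subset C$. We put
$$G=F-\gamma f,\qquad c=(\delta-\gamma\alpha)/2.$$

Spaces of class $q$ satisfy (H1). Under (H1), $E$ is reflexive and smooth, and
$$x\mapsto\langle v,Jx\rangle\ \text{ is uniformly continuous on bounded sets, for each } v\in E. \tag{2.1}$$
This is standard for uniformly Gâteaux differentiable norms. In the first case of (H1) it holds because two bounded sequences whose difference tends to zero have a common weak limit along a subsequence.

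A space $X$ is *$q$-uniformly convex* if its modulus of convexity is at least a positive multiple of $\epsilon^q$.

**Lemma 2.1** (Xu [13]). *If $X$ is $q$-uniformly convex, there is $c_X>0$ such that*
$$\|w\|^q\ge\|z\|^q+q\langle w-z,z^*\rangle+c_X\|w-z\|^q$$
*whenever $w,z\in X$, $z^*\in X^*$, $\langle z,z^*\rangle=\|z\|^q$ and $\|z^*\|=\|z\|^{q-1}$.*

We treat the two kinds of spaces of class $q$ together, fixing one choice if both apply.

* If $E$ is $q$-uniformly convex, put $p=q$ and $d(x,y)=\|x-y\|$.
* If $E^*$ is $q$-uniformly convex, put $p=q/(q-1)$, $J_px=\|x\|^{p-2}Jx$ (with $J_p0=0$) and $d(x,y)=\|J_px-J_py\|$.

In both cases $d$ is a pseudometric. Write
$$\psi(x)=\|x\|^p=d(x,0)^q,\qquad [y,v]_s=\frac{\psi(y+sv)-\psi(y)}s\quad(s>0).$$
By convexity, $[y,v]_s$ is nondecreasing in $s$.

**Lemma 2.2.** *Let $E$ be of class $q$.*

(i) *There is $c_0>0$ such that, for all $w,w'\in E$ and $z=(w+w')/2$,*
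$$c_0\max\{d(w,z),d(w',z)\}^q\le\psi(w)+\psi(w')-2\psi(z).$$

(ii) *For $\sigma,\theta\in(0,1)$ there are $s\in(0,\sigma]$ and $A_0>0$ such that*
$$[\xi,v]_s\le[y,v]_\sigma+\theta+A_0\,d(\xi,y)^q\qquad(\xi\in E,\ \|y\|\le1,\ \|v\|\le1).$$

*Proof.* (i) In the first case, apply Lemma 2.1 to $w$ and to $w'$, and add. In the second case, Lemma 2.1 in $E^*$ at the base point $J_pw$ gives
$$c_{E^*}\,d(w,z)^q\le\psi(z)+(q-1)\psi(w)-q\langle w,J_pz\rangle.$$
Add the same inequality for $w'$. The right sides sum to $(q-1)(\psi(w)+\psi(w')-2\psi(z))$.

(ii) We have $[\xi,v]_s\le(\|\xi\|+1)^p$, $\|\xi\|^p\le(1+d(\xi,y))^q$ and $[y,v]_\sigma\ge-p$. So for any $\rho>0$, a large $A_0$ handles the range $d(\xi,y)\ge\rho$. It remains to choose $s$ and $\rho$ so that $[\xi,v]_s\le[y,v]_\sigma+\theta$ when $d(\xi,y)<\rho$.

In the first case take $s=\sigma$ and use the uniform continuity of $\psi$ on bounded sets. In the second case $E$ is uniformly smooth, so $[\xi,v]_s\to p\langle v,J_p\xi\rangle$ uniformly on bounded sets as $s\downarrow0$. Moreover,
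$$p\langle v,J_p\xi\rangle\le p\langle v,J_py\rangle+p\rho\le[y,v]_\sigma+p\rho.\qquad\square$$

The next computation is familiar from the Mann iteration for Lipschitzian strong pseudocontractions; compare Liu [14].

**Lemma 2.3.** *Under* (H1) *and* (H2) *there is $\sigma_0\in(0,1)$ such that $\operatorname{Lip}(I-\sigma F)\le1-\sigma(\gamma\alpha+c)$ for $0<\sigma\le\sigma_0$.*

*Proof.* Put $x'=x-\sigma(Fx-Fy)$, so that $x'-y=(I-\sigma F)x-(I-\sigma F)y$. Then
$$x'-y+\sigma(Fx'-Fy)=x-y+\sigma(Fx'-Fx).$$
Pairing with $J(x'-y)$ gives $(1+\sigma\delta)\|x'-y\|\le(1+\sigma^2L^2)\|x-y\|$. Since $\gamma\alpha+c<\delta$, the claim follows. $\square$

A bounded sequence $\{y_n\}\subset C$ is *asymptotically fixed* if $\|T(h)y_n-y_n\|\to0$ for each $h\ge0$. The following lemma adapts the implicit-path argument of Reich [15] and Lim and Xu [6]. In the uniformly smooth case it uses the method of iterated weak limits, as in [16].

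**Lemma 2.4.** *Assume* (H1) *and* (H2). *Let $\mathcal S$ be u.a.r. with profile $k$ and $\operatorname{Fix}(\mathcal S)\ne\emptyset$. Then* (1.4) *has a unique solution $\tilde x\in\operatorname{Fix}(\mathcal S)$, and every asymptotically fixed sequence satisfies*
$$\liminf_n\langle G\tilde x,J(y_n-\tilde x)\rangle\ge0. \tag{2.2}$$

*Proof.* Choose $s_m\to0$ with $0<s_m\le\min\{\sigma_0,c/2\}$, and integers $h_m\to\infty$ with $k(h_m)\le1+s_m^2$. By Lemma 2.3, $(I-s_mG)T(h_m)$ is a $(1-cs_m/2)$-contraction of $C$. Let $z_m$ be its fixed point and put $z_m'=T(h_m)z_m$.

For $x\in\operatorname{Fix}(\mathcal S)$ we get $\|z_m-x\|\le2\|Gx\|/c$. Hence $z_m-z_m'\to0$, and $\{z_m\}$ is asymptotically fixed because $\mathcal S$ is u.a.r. For $y\in C$,
$$s_m\langle Gz_m',J(z_m-y)\rangle=\langle z_m'-z_m,J(z_m-y)\rangle\le\big(s_m^2\|z_m-y\|+\|T(h_m)y-y\|\big)\|z_m-y\|.$$
Thus every asymptotically fixed $\{y_n\}$ satisfies
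$$\limsup_m\limsup_n\langle Gz_m,J(z_m-y_n)\rangle\le0. \tag{2.3}$$

Pass to a subsequence with $z_m\rightharpoonup z$. Let $\operatorname{Lim}$ denote the limit along a fixed free ultrafilter on $\mathbb N$, and put $\varphi(x)=\operatorname{Lim}_m\|z_m-x\|^2$. The set $K$ of minimizers of $\varphi$ on $C$ is nonempty, closed and convex. Also $\varphi(T(h)x)\le k(h)^2\varphi(x)$ for $h\ge1$. We show that $K$ contains a common fixed point $\tilde x$.

If $J$ is weakly sequentially continuous, integration of $J$ along segments gives $\varphi(x)=\varphi(z)+\|x-z\|^2$. If $E$ is uniformly convex, then $\varphi$ is uniformly convex on bounded sets. In both cases all minimizing sequences converge to a unique minimizer $\tilde x$. So $T(h)\tilde x\to\tilde x$ as $h\to\infty$, and $\tilde x\in\operatorname{Fix}(\mathcal S)$.

Now let $E$ be uniformly smooth. There is $\vartheta<1$ such that every bounded sequence $\{v_h\}$ with weak ultralimit $0$ satisfies
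$$\operatorname{Lim}_h\|v_h\|\le\vartheta\operatorname{Lim}_h\operatorname{Lim}_l\|v_h-v_l\|. \tag{2.4}$$
Indeed, normalize the left side to $1$. In the iterated limit, $\langle v_h,Jv_h+Jv_l\rangle$ equals $1$ and $\langle v_h-v_l,Jv_h-Jv_l\rangle$ equals $2$. By the first relation and the uniform convexity of $E^*$, the iterated limit of $\|Jv_h-Jv_l\|$ is at most $2\vartheta$, with $\vartheta<1$ depending only on $E$. The second relation then gives (2.4).

Let $Rx$ be the weak ultralimit of $\{T(h)x\}_{h\in\mathbb N}$, and let $\rho(x)=\operatorname{Lim}_h\|T(h)x-x\|$. Weak lower semicontinuity gives $R(K)\subset K$ and $\|Rx-x\|\le\rho(x)$. By asymptotic regularity,
$$\operatorname{Lim}_l\|T(l)x-T(h)y\|\le k(h)\operatorname{Lim}_l\|T(l)x-y\|.$$
Using this with $y=Rx$, then (2.4), and then this with $y=x$, we obtain
$$\rho(Rx)\le\operatorname{Lim}_l\|T(l)x-Rx\|\le\vartheta\rho(x).$$
For $x\in K$ the sequence $R^nx$ therefore converges to some $\tilde x\in K$. Since $\rho$ is Lipschitzian, $\rho(\tilde x)=0$. Asymptotic regularity and the continuity of each $T(t)$ show that $\tilde x\in\operatorname{Fix}(\mathcal S)$.

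In all three cases $\varphi(\tilde x)\le\varphi(\tilde x-sG\tilde x)$ for $0<s\le1$. Letting $s\downarrow0$ and using (2.1), we get $\operatorname{Lim}_m\langle G\tilde x,J(z_m-\tilde x)\rangle\ge0$. We also have
$$2c\|z_m-\tilde x\|^2\le\langle Gz_m-G\tilde x,J(z_m-\tilde x)\rangle.$$
By (2.3) with $y_n\equiv\tilde x$, a subsequence of $\{z_m\}$ converges strongly to $\tilde x$. Now (2.3) and (2.1) give (2.2), and constant sequences give (1.4). Uniqueness follows by adding the inequalities (1.4) for two solutions. $\square$

The next lemma is the main tool. Its error term does not depend on the number of steps or on how small they are. We read $1/0$ as $\infty$.

**Lemma 2.5.** *Let $E$ be of class $q$ and let $\sigma,\theta\in(0,1)$. There is $\kappa>0$, depending only on $E,q,\sigma,\theta$, with the following property.*

*Let $0\in C$, and let $S_0,\dots,S_{N-1}:C\to C$ fix $0$. For $0\le i<N$, let $\alpha_i\in[0,\kappa]$ with $\sum_i\alpha_i\le1$, and let $\varepsilon_i:[1,\infty)\to[0,\kappa]$ be nonincreasing. Suppose that*
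$$\operatorname{Lip}(S_{i+\ell-1}\cdots S_i)^p\le1+\varepsilon_i(\ell)\quad(1\le\ell\le N-i),\qquad\int_1^{1/\alpha_i}\varepsilon_i(\ell)^{1/q}\,\frac{d\ell}\ell\le\kappa.$$
*Suppose also that, for $i<N$, the points $y_i$ and $y_i+\alpha_iv_i$ lie in $C$, that $\|y_i\|,\|v_i\|\le1$, and that $y_{i+1}=S_i(y_i+\alpha_iv_i)$. Then*
$$\psi(y_N)\le\psi(y_0)+\sum_{i<N}\alpha_i[y_i,v_i]_\sigma+15\theta.$$

*Proof.* Take $c_0,s,A_0$ from Lemma 2.2 and put $C_1=c_0^{-1}(1-2^{-1/q})^{-q}$. Choose $\omega>0$ with
$$3\cdot2^q\omega\le\theta,\qquad C_1\omega^{q-1}(A_0+\theta)\le1.$$
Choose an integer $H\ge2$ with $2^{-H}\le s$ and $\sum_{h\ge H}2^{-h/(4q)}\le\omega/2$. Set
$$\kappa=\min\{s,\ \theta,\ \omega/24,\ 2^{-H-3},\ 2^{-H-p}\omega\}.$$

*Step 1: scales and weights.* Put $\alpha_N=1$ and $\beta_i=\max_{i\le l\le N}\alpha_l(1+l-i)^{-2}$ for $0\le i\le N$. Define integers $n_i\ge0$ by $2^{-n_i-1}<\beta_i\le2^{-n_i}$. Since $\sum_i\beta_i\le\pi^2/3$ and $\beta_{i+\ell}\le(1+\ell)^2\beta_i$, we have
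$$\alpha_i\le2^{-n_i},\qquad\sum_i2^{-n_i}\le7,\qquad2^{-n_{i+\ell}}\le2(1+\ell)^22^{-n_i}. \tag{2.5}$$
Let $m_i=\max\{n_i-H,0\}$. For $1\le j\le m_i$, write $h=n_i-j\ge H$ and define
$$\eta_{ij}=\big(2^{-h/4}+\varepsilon_i(2^{h/8})\big)^{1/q},\qquad\lambda_{ij}=2^{-h}\eta_{ij}^{1-q}.$$
Then $\lambda_{ij}\le2^{-h/2}\le1/2$. For $j>m_i$ put $\lambda_{ij}=1$. In particular $\lambda_{Nj}=1$ for all $j\ge1$. In all cases,
$$\lambda_{ij}\le2^{(H+j-n_i)/2}. \tag{2.6}$$
Since $8/\log2<12$, comparison of the sum with an integral gives
$$\sum_{j\le m_i}\eta_{ij}\le\frac\omega2+12\int_1^{2^{n_i/8}}\varepsilon_i(\ell)^{1/q}\,\frac{d\ell}\ell\le\omega. \tag{2.7}$$

*Step 2: an energy for paths.* A *chain* ending at $y\in C$ is a sequence $a=(a_j)_{j\ge0}$ in $C$ such that $a_0=0$, $a_j\to y$, and the vectors $w_j(a)=2^j(a_j-a_{j-1})$ are bounded. Thus $y=\sum_{j\ge1}2^{-j}w_j(a)$. Applying $S_i$ termwise gives a chain ending at $S_iy$. Define backwards in $i$
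$$g_{Nj}(a)=\psi(w_j(a)),\qquad g_{ij}(a)=\lambda_{ij}\psi(w_j(a))+(1-\lambda_{ij})\,g_{i+1,j}(S_ia). \tag{2.8}$$
The number $g_{ij}(a)$ depends only on $a_{j-1}$ and $a_j$. It is a convex combination of the numbers $\psi(w_j(S_{i+\ell-1}\cdots S_ia))$, $0\le\ell\le N-i$, and the $\ell$th weight is at most $\lambda_{i+\ell,j}$. In particular $g_{ij}(a)\le(1+\kappa)\psi(w_j(a))$.

For $j\le m_i$ there is a better bound. By (2.5) and (2.6), each weight with $1\le\ell<2^{h/8}$ is at most $3\cdot2^{h/8}2^{(H-h)/2}$. These weights sum to at most $3\cdot2^{H/2}2^{-h/4}\le2^{-h/4}/\kappa$. For $\ell\ge2^{h/8}$ we have $\varepsilon_i(\ell)\le\varepsilon_i(2^{h/8})$. Hence
$$g_{ij}(a)\le(1+\eta_{ij}^q)\,\psi(w_j(a))\qquad(j\le m_i). \tag{2.9}$$

Put
$$\mathcal E_i(a)=\sum_{j\ge1}2^{-j}g_{ij}(a),\qquad V_i(y)=\inf\{\mathcal E_i(a):a\text{ ends at }y\}.$$
The chain $a_j=(1-2^{-j})y_0$ shows that $V_0(y_0)\le\psi(y_0)+\theta$. Convexity gives $V_N\ge\psi$. By (2.5), it now suffices to prove
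$$V_{i+1}(y_{i+1})\le V_i(y_i)+\alpha_i[y_i,v_i]_\sigma+2\theta\,2^{-n_i}\qquad(i<N). \tag{2.10}$$

*Step 3: the bending of an almost minimal chain.* Fix $i<N$, and drop this index from $y,v,n,m,\eta,\lambda$. Let $\zeta>0$ be so small that $2^j\zeta\le\eta_j^q$ for $j\le m$. Choose a chain $a$ ending at $y$ with $\mathcal E_i(a)\le V_i(y)+\zeta$. Write $w_j=w_j(a)$, $g_j=g_{ij}(a)$ and
$$\xi_j=2^j(y-a_j)=\sum_{l>j}2^{j-l}w_l.$$
Then $\xi_0=y$ and $\xi_{j-1}=(w_j+\xi_j)/2$.

To *straighten after $j$* means to replace $a_l$ by $y-2^{-l}\xi_j\in C$ for all $l>j$. This makes $w_l=\xi_j$ for $l>j$. Since $g_l=\psi(w_l)$ for $l>m$, straightening after $m$ does not increase the energy. We may therefore assume that $w_l=\xi:=\xi_m$ for $l>m$.

Put $W=1+\max_l\psi(w_l)$ and
$$D_l=\psi(w_l)-g_l+\eta_l^qW\quad(l\le m),\qquad\mathcal D=\sum_{l\le m}\eta_l^{1-q}D_l.$$
By (2.9), $D_l\ge0$. For $1\le j\le m$, compare $a$ with its straightening after $j-1$. Using (2.9), $\psi(\xi_{j-1})\le W-1$ and $2^j\zeta\le\eta_j^q$, we get
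$$\sum_{l\ge j}2^{j-l}g_l\le2\psi(\xi_{j-1})+\sum_{l=j}^m2^{j-l}\eta_l^qW.$$
Convexity gives $\psi(w_j)+\psi(\xi_j)\le\sum_{l\ge j}2^{j-l}\psi(w_l)$. Therefore, with $d_j=\max\{d(w_j,\xi_{j-1}),d(\xi_j,\xi_{j-1})\}$, Lemma 2.2(i) yields
$$c_0d_j^q\le\psi(w_j)+\psi(\xi_j)-2\psi(\xi_{j-1})\le\sum_{l=j}^m2^{j-l}D_l.$$
Let $\Delta=\sum_{j\le m}d_j$. Taking $q$th roots and summing gives $\Delta\le C_1^{1/q}\sum_{l\le m}D_l^{1/q}$. By Hölder's inequality and (2.7), $\Delta^q\le C_1\omega^{q-1}\mathcal D$.

Every $w_l$, including $\xi$, is within $d$-distance $\Delta$ of $y$. So $W\le1+(1+\Delta)^q\le2^q(1+\Delta^q)$. By the choice of $\omega$,
$$(A_0+\theta)\Delta^q\le\mathcal D,\qquad3\omega W\le\theta(1+\Delta^q),\qquad d(\xi,y)\le\Delta. \tag{2.11}$$
These inequalities also hold when $m=0$, with $\Delta=\mathcal D=0$.

*Step 4: one step of the recursion.* Let $a'$ agree with $a$ up to index $m$ and continue straight from $a_m$ to $y+\alpha_iv$. Then $w_l(a')=\xi':=\xi+2^m\alpha_iv$ for $l>m$. We have $2^m\alpha_i\le s$, by (2.5) if $m>0$ and by $\kappa\le s$ if $m=0$. Lemma 2.2(ii) gives
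$$\mathcal E_i(a')-\mathcal E_i(a)=2^{-m}\big(\psi(\xi')-\psi(\xi)\big)\le\alpha_i[\xi,v]_s\le\alpha_i[y,v]_\sigma+2^{-n}(\theta+A_0\Delta^q). \tag{2.12}$$

Now apply $S_i$. For $j\le m$, (2.8) and $\lambda_j\le1/2$ give
$$g_{i+1,j}(S_ia')-g_j=\frac{\lambda_j}{1-\lambda_j}\big(g_j-\psi(w_j)\big)\le\lambda_j(2\eta_j^qW-D_j).$$
Since $2^{-j}\lambda_j=2^{-n}\eta_j^{1-q}$, these indices contribute at most $2^{-n}(2\omega W-\mathcal D)$ to $\mathcal E_{i+1}(S_ia')-\mathcal E_i(a')$.

For $j>m$ we have $g_{i+1,j}(S_ia')\le(1+\kappa)\psi(\xi')$. These indices contribute at most
$$2^{-m}\kappa\,\psi(\xi')\le2^{H-n}\kappa\,2^pW\le2^{-n}\omega W.$$
The chain $S_ia'$ ends at $y_{i+1}$. Combining these bounds with (2.12), we obtain
$$V_{i+1}(y_{i+1})\le V_i(y)+\zeta+\alpha_i[y,v]_\sigma+2^{-n}\big(\theta+A_0\Delta^q+3\omega W-\mathcal D\big).$$
By (2.11), the last bracket is at most $2\theta$. Letting $\zeta\downarrow0$ proves (2.10). $\square$

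## 3. Main Results

For a sequence $t_n\to\infty$ put $\tau_n=\inf_{l\ge n}t_l$. Then $\tau_n\to\infty$, and $\tau_n=t_n$ if $\{t_n\}$ is nondecreasing.

**Theorem 3.1.** *Assume* (H1), (H2) *and* (1.3). *Let $\mathcal S$ be a u.a.r. semigroup on $C$ with profile $k$ and $\operatorname{Fix}(\mathcal S)\ne\emptyset$. Suppose that one of the following holds:*

(a) *$E$ is of class $q$ and $\displaystyle\int_1^\infty(k(t)-1)^{1/q}\,\frac{dt}t<\infty$;*

(b) *$E$ is of class $q$ and $\displaystyle\int_{\tau_n}^{\tau_n/\alpha_n}(k(t)-1)^{1/q}\,\frac{dt}t\to0$;*

(c) *$k(\tau_n)-1=o(\alpha_n)$, as is the case when $k\equiv1$.*

*Then, for every $x_0\in C$, the sequence* (1.2) *converges strongly to the unique solution $\tilde x\in\operatorname{Fix}(\mathcal S)$ of* (1.4).

*Proof.* Since (a) implies (b), we assume (b) or (c). For later use we treat the more general recursion
$$y_n=T(s_n)x_n,\qquad v_n=\gamma f(x_n')-Fy_n,\qquad x_{n+1}=y_n+\alpha_nv_n, \tag{3.1}$$
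where $x_n'\in\{x_n,y_n\}$ and $s_{n+1}\ge\tau_n$. The method (1.2) is the case $s_n=t_n$, $x_n'=x_n$. Take $\tilde x$ from Lemma 2.4, translate so that $\tilde x=0$, and put $b=-G0$.

*Step 1: an inequality on blocks.* Fix $\sigma,\theta\in(0,1)$. We claim that, for all sufficiently large $m$,
$$\|y_n\|^p\le\|y_m\|^p+\sum_{i=m}^{n-1}\alpha_i[y_i,v_i]_\sigma+15\theta M^p \tag{3.2}$$
whenever $n>m$, $M>0$, $\sum_{i=m}^{n-1}\alpha_i\le1$, and $\|y_i\|,\|v_i\|\le M$ for $m\le i<n$. The threshold for $m$ does not depend on $n$ or $M$.

Under (b), apply Lemma 2.5 on $M^{-1}C$ to
$$S_iy=M^{-1}T(s_{i+1})(My),\qquad\varepsilon_i(\ell)=k(\ell\tau_i)^p-1.$$
The semigroup law gives the required Lipschitz bounds. Condition (b) gives the integral bound, because $k^p-1$ is at most a constant multiple of $k-1$.

Under (c), take $p=2$ and $\psi=\|\cdot\|^2$ in the definition of $[y,v]_\sigma$. Once $\alpha_i\le\sigma$,
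$$\|y_{i+1}\|^2\le\|y_i\|^2+\alpha_i[y_i,v_i]_\sigma+4\big(k(\tau_i)^2-1\big)M^2,$$
and (3.2) follows by summation.

*Step 2: a conditional bound.* Let $\epsilon>0$ and $\sigma\in(0,\sigma_0]$, and put $w_i=y_i+\sigma v_i$. Suppose that, for all large $i$,
$$\|y_i\|\ge\epsilon/2\quad\Longrightarrow\quad\langle b,Jw_i\rangle\le\frac{c\epsilon}4\|w_i\|. \tag{3.3}$$
We show that $\limsup_n\|x_n\|\le4\epsilon$.

Choose $B\ge3$ with $\|v_i\|\le B\max\{\|x_i\|,\epsilon\}$ for all $i$. Choose $a>0$ so that $\eta=7aB$ satisfies $\eta\le1/4$ and $24\gamma\alpha\eta\le c$. By (1.3), a tail of $\mathbb N$ splits into consecutive blocks $\{m,\dots,n\}$ with
$$a\le\sum_{i=m}^{n-1}\alpha_i\le\sum_{i=m}^n\alpha_i\le2a.$$
Consider a block so late that $K_m:=k(\tau_{m-1})\le1+a$. Put $r=\|x_m\|$ and $R=\max\{r,\epsilon\}$. Then $\|y_m\|\le K_mr$. Telescoping the points $T(s_{h+1}+\dots+s_i)y_h$, $l\le h\le i$, gives
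$$\max\{\|y_i\|,\|x_{i+1}\|\}\le K_m\Big(\|y_l\|+\sum_{h=l}^i\alpha_h\|v_h\|\Big)\qquad(m\le l\le i\le n). \tag{3.4}$$
Taking $l=m$, we find by induction on $i$ that
$$\|v_i\|\le2BR,\qquad\max\{\|y_i\|,\|x_{i+1}\|\}\le r+\eta R\le2R\qquad(m\le i\le n). \tag{3.5}$$

Suppose that $r\ge\epsilon$. If $\|y_l\|\le(1-2\eta)r$ for some $l$ in the block, then (3.4) gives $\|x_{n+1}\|\le(1-\eta)r$.

Otherwise $\|y_i\|\ge r/2$ and $\|x_i'\|\le\|y_i\|+3\eta r$ throughout the block. By Lemma 2.3,
$$\|w_i-\sigma b\|\le\big(1-\sigma(\gamma\alpha+c)\big)\|y_i\|+\sigma\gamma\alpha\|x_i'\|\le\|y_i\|-\tfrac38\sigma cr.$$
By (3.3), $\|w_i\|\le\|w_i-\sigma b\|+\sigma c\epsilon/4\le\|y_i\|-\sigma cr/8$. Hence
$$[y_i,v_i]_\sigma\le-\tfrac18cr\|y_i\|^{p-1}\le-c\,2^{-p-2}r^p.$$
Now (3.2) with $M=2Br$ gives
$$\|x_{n+1}\|\le\Big(\big(K_m^p-ac\,2^{-p-2}+15\theta(2B)^p\big)^{1/p}+2B\alpha_n\Big)r.$$
Fix $\theta$ with $15\theta(2B)^p<ac\,2^{-p-3}$, and recall that $K_m\to1$ and $\alpha_n\to0$.

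It follows that there is $\vartheta<1$ such that $\|x_{n+1}\|\le\vartheta r$ on every sufficiently late block with $r\ge\epsilon$. If $r<\epsilon$, then $\|x_{n+1}\|\le2\epsilon$ by (3.5). So the norms at the starts of the blocks are eventually at most $2\epsilon$, and (3.5) gives $\limsup_n\|x_n\|\le4\epsilon$.

*Step 3: conclusion.* Condition (3.3) holds trivially for $\epsilon=1+4\|b\|/c$. Thus $\{x_n\}$ is bounded, and so are $\{y_n\}$ and $\{v_n\}$. Since $\mathcal S$ is u.a.r. and $s_n\to\infty$, the sequence $\{y_n\}$ is asymptotically fixed. Lemma 2.4 gives $\limsup_n\langle b,Jy_n\rangle\le0$.

Let $\epsilon>0$ be arbitrary. By (2.1), we can choose $\sigma$ so small that $\sigma\sup_i\|v_i\|\le\epsilon/4$ and $\limsup_i\langle b,Jw_i\rangle<c\epsilon^2/16$. If $\|y_i\|\ge\epsilon/2$, then $\|w_i\|\ge\epsilon/4$, so (3.3) holds for large $i$. By Step 2, $x_n\to0$. Consequently $y_n\to0$ as well. $\square$

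Under the hypotheses of [5, Theorem 3.1], the mapping $I-F$ is $\sqrt{(1-\delta)/\lambda}$-Lipschitzian [5, Lemma 2.5]. So $F$ is Lipschitzian and strongly accretive with constant $1-\sqrt{(1-\delta)/\lambda}>\gamma\alpha$. That theorem is therefore contained in case (c), with $C=E$ and $k\equiv1$.

In case (a), $k(t_n)-1$ may tend to zero more slowly than any prescribed function of $\alpha_n$. For example, let $k(t)=1+1/t$, $\alpha_n=1/(n+1)$ and $t_n=\log\log(n+16)$. Then $k(t_n)-1$ eventually exceeds every negative power of $\log(1/\alpha_n)$, and the method still converges.

The two companion methods of [5] behave in the same way.

**Corollary 3.2.** *Under the hypotheses of Theorem 3.1, the sequences*
$$u_{n+1}=\alpha_n\gamma f(T(t_n)u_n)+(I-\alpha_nF)T(t_n)u_n,\qquad z_{n+1}=T(t_n)\big(\alpha_n\gamma f(z_n)+(I-\alpha_nF)z_n\big)$$
*converge strongly to $\tilde x$ for all $u_0,z_0\in C$.*

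*Proof.* Both are instances of (3.1) with $x_n'=y_n$. For the first take $x_n=u_n$ and $s_n=t_n$. For the second take $x_0=z_0$, $s_0=0$ and $s_{n+1}=t_n$, so that $y_n=z_n$. $\square$

**Corollary 3.3.** *Let $E$ be of class $q$, and let $T:C\to C$ have a fixed point. Suppose that $\|T^{n+1}x-T^nx\|\to0$ uniformly on bounded sets, and that $\operatorname{Lip}T^n\le k_n$, where $k_n\downarrow1$ and $\sum_{n\ge1}(k_n-1)^{1/q}/n<\infty$. Let $f:C\to C$ be a contraction, and let* (1.3) *hold with positive integers $t_n$. Then*
$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)T^{t_n}x_n$$
*converges strongly to the unique $\tilde x\in\operatorname{Fix}(T)$ such that $\langle\tilde x-f(\tilde x),J(x-\tilde x)\rangle\ge0$ for all $x\in\operatorname{Fix}(T)$.*

*Proof.* The proofs of Lemma 2.4 and Theorem 3.1 do not use the continuity of orbits. They need only integer times when the $t_n$ are integers. Apply them with $F=I$, $\gamma=1$ and $k(t)=k_{\lfloor t\rfloor}$. $\square$

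We turn to necessity. The function $A$ below prescribes how small the steps may be. The choice $A\equiv\infty$ imposes no restriction.

**Theorem 3.4.** *Let $E$ be a smooth Banach space with $\dim E\ge2$. Let $k$ be a profile and let $A:[1,\infty)\to[1,\infty]$ satisfy*
$$\limsup_{t\to\infty}\int_t^{tA(t)}\sqrt{k(s)-1}\,\frac{ds}s>0. \tag{3.6}$$
*Then there are a u.a.r. semigroup on $E$ with profile $k$, points $u,x_0\in E$, and sequences satisfying* (1.3), *$1\le t_n\le t_{n+1}$ and $\alpha_n\ge1/A(t_n)$, with the following property. The sequence* (1.1) *converges to a common fixed point that does not solve* (1.4) *for $F=I$, $\gamma=1$, $f\equiv u$.*

*Proof.* The semigroup will collapse $E$ onto a curve and move slowly along it. The curve has infinitely many small bends, on which a step towards $u$ undoes this motion.

*Step 1: an arc of directions.* Let $e$ be an extreme point of the unit ball of a two-dimensional subspace, and put $e^*=Je$. Choose a unit vector $e'$ in this subspace with $\langle e',e^*\rangle=0$. The function $N(y)=\|e+ye'\|$ is convex and $C^1$, with $N\ge1$ and $N'(0)=0$. Since $e$ is extreme, we can choose the sign of $e'$ so that $N'(y)>0$ for $y>0$.

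Use $a=y+N'(y)$ as a parameter on $[0,\infty)$, and put $w(a)=(e+ye')/N(y)$ and $\phi(a)=Jw(a)$. Then $\phi(0)=e^*$ and $\langle e',\phi(a)\rangle=N'(y)$. If $\bar a$ corresponds to $\bar y$, then
$$1-\langle w(a),\phi(\bar a)\rangle=\frac{N(y)-N(\bar y)-N'(\bar y)(y-\bar y)}{N(y)}\le(y-\bar y)\big(N'(y)-N'(\bar y)\big)\le\frac{(a-\bar a)^2}4. \tag{3.7}$$
Fix $a_*\in(0,1]$ such that $2a_*$ is less than the upper limit in (3.6). By (3.7), $\langle w(a),\phi(\bar a)\rangle\ge3/4$ for $a,\bar a\in[0,a_*]$. Choose $u\in e+\mathbb Re'$ with $\langle u,\phi(a_*)\rangle=-2$. Note that $\langle u,e^*\rangle=1$, and put $M=\|u\|+1$.

*Step 2: parameters.* Let $\varepsilon(t)=\min\{k(\max\{t,1\})-1,1\}$ for $t\ge0$. By (3.6), $\int_1^\infty\sqrt{\varepsilon(s)}\,ds/s=\infty$. The Cauchy–Schwarz inequality then gives $\int_0^\infty\varepsilon=\infty$.

For $h\ge1$ define $P(h)\ge h$ by $\int_0^{P(h)}\varepsilon=8Mh$. For any $R>1$, splitting the integral at $Rh$ and using Cauchy–Schwarz gives
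$$\int_h^{P(h)}\sqrt{\varepsilon(s)}\,\frac{ds}s\le\sqrt{\varepsilon(h)}\log R+\sqrt{8M/R}.$$
So the left side tends to $0$ as $h\to\infty$.

Put $\nu_0=1$ and $h_0=0$. For $m\ge1$, define inductively $\rho_m=\min\{2^{-m-3},\nu_{m-1}/4\}$. Then choose $h_m\ge h_{m-1}+1$ and a finite $B_m>P_m:=P(h_m)$ such that
$$\int_{P_m}^{B_m}\sqrt{\varepsilon(s)}\,\frac{ds}s=2a_*,\qquad B_m\le\frac{\rho_m}Mh_mA(h_m). \tag{3.8}$$
This is possible by (3.6). Indeed, removing $[h,P(h)]$ from $[h,hA(h)]$ changes the integral by $o(1)$. Lowering the upper endpoint by the fixed factor $\rho_m/M$ changes it by at most $\sqrt{\varepsilon(h)}\log(M/\rho_m)=o(1)$.

Finally, put $\nu_m=\rho_m/B_m\le\rho_m$ and
$$a_m(t)=\frac12\int_{\max\{t,P_m\}}^{B_m}\sqrt{\varepsilon(s)}\,\frac{ds}s\qquad(0\le t\le B_m).$$
Thus $a_m=a_*$ on $[0,P_m]$ and $a_m(B_m)=0$.

*Step 3: the curve.* Let $c_m=-2^{-m}$. The intervals $Z_m=[c_m-\rho_m,c_m+\rho_m]$ are disjoint. Call the left half of $Z_m$ its *buffer* and the right half its *bend*. Define a $2$-Lipschitzian curve $\Gamma:\mathbb R\to E$ by $\Gamma(0)=0$ and

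* $\Gamma'=2e$ on the buffers;
* $\Gamma'(c_m+\nu_mt)=(1+\varepsilon(t))\,w(a_m(t))$ for $0<t<B_m$;
* $\Gamma'=e$ elsewhere.

The *surplus* of an interval with respect to $\phi\in E^*$ is the integral of $\langle\Gamma',\phi\rangle-1$ over it. Subintervals of buffers have nonnegative surplus with respect to every $\phi(a)$, $0\le a\le a_*$.

For the bends we use Hardy's inequality [17],
$$\int_0^\infty\Big(\int_t^\infty g(s)\,\frac{ds}s\Big)^2dt\le4\int_0^\infty g^2\qquad(g\ge0).$$
Let $0\le t'\le t''\le B_m$ and take $g=\frac12\sqrt\varepsilon\,\mathbf 1_{[t',t'']}$. We get $\int_{t'}^{t''}(a_m(t)-a_m(t''))^2\,dt\le\int_{t'}^{t''}\varepsilon$. By (3.7) and $\varepsilon\le1$, the surplus of $[c_m+\nu_mt',c_m+\nu_mt'']$ with respect to $\phi(a_m(t''))$ is at least
$$\nu_m\int_{t'}^{t''}\Big(\varepsilon(t)-\tfrac12\big(a_m(t)-a_m(t'')\big)^2\Big)dt\ge\frac{\nu_m}2\int_{t'}^{t''}\varepsilon. \tag{3.9}$$
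Hence every subinterval of $Z_m$ has nonnegative surplus with respect to some $\phi(a)$. For final segments of $Z_m$ we can take $e^*$.

Initial segments of $Z_m$ also have nonnegative surplus with respect to $e^*$, because the integrand is $1$ on the buffer and at least $-1/4$ on the bend. An interval that is not contained in any $Z_m$ meets each $Z_m$, if at all, in an initial or a final segment. It therefore has nonnegative surplus with respect to $e^*$.

Define the sublinear functional
$$Q(v)=\sup\big\{\lambda\langle v,\phi(a)\rangle:\lambda\in\{\tfrac12,1\},\ 0\le a\le a_*\big\}\le\|v\|.$$
We have shown that
$$s'-s\le Q\big(\Gamma(s')-\Gamma(s)\big) \tag{3.10}$$
for $s\le s'$. For $s>s'$ the same inequality follows by using the functional $e^*/2$.

*Step 4: the semigroup.* Following McShane's extension formula [18], put
$$\Lambda(z)=\sup_{s\in\mathbb R}\big(s-Q(\Gamma(s)-z)\big).$$
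By (3.10) and sublinearity, $\Lambda(\Gamma(s))=s$ and $-Q(-v)\le\Lambda(z+v)-\Lambda(z)\le Q(v)$. Thus $\Lambda$ is finite and $1$-Lipschitzian, and $\Lambda(z+re)\ge\Lambda(z)+3r/8$ for $r\ge0$. By smoothness,
$$\Lambda(z)\ge\lim_{s\to\infty}\big(s-\|se-z\|\big)=\langle z,e^*\rangle. \tag{3.11}$$

Let $Y=\ker e^*$ and $\Pi z=z-\langle z,e^*\rangle e$. The growth of $\Lambda$ along $e$ shows that $z\mapsto(\Lambda(z),\Pi z)$ is a bi-Lipschitz bijection of $E$ onto $\mathbb R\times Y$. Hence so is
$$\Psi(z)=\big(\Lambda(z),\ \Pi z-\Pi\Gamma(\Lambda(z))\big),$$
and $\Psi(\Gamma(s))=(s,0)$.

On $Y$ define
$$\omega_t(y)=\tan\big((\arctan\|y\|-\pi t/2)_+\big)\,\frac y{\|y\|},\qquad\omega_t(0)=0.$$
This is a semigroup of $3$-Lipschitzian mappings, and $\omega_t=0$ for $t\ge1$.

On $\mathbb R$, let $\chi_t$ fix $[0,\infty)$ and move negative points to the right with speed
$$V=\begin{cases}1&\text{on }(-\infty,c_1-\rho_1),\\ \nu_{m-1}/2&\text{on }[c_m-\rho_m,c_m),\\ \nu_m&\text{on }[c_m,c_{m+1}-\rho_{m+1}).\end{cases}$$
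At each jump the speed drops by a factor of at least $2$. Each buffer is crossed in time at most $1/2$. Each interval of the third kind takes time at least $1$, so negative points tend to $0$ without reaching it. For almost every $s<0$ we have $\chi_t'(s)=V(\chi_t(s))/V(s)\le1$, so $\chi_t$ is nonexpansive.

Set $T(t)=\Psi^{-1}\circ(\chi_t\times\omega_t)\circ\Psi$. This is a semigroup on $E$, and
$$T(t)=\Gamma\circ\chi_t\circ\Lambda\quad(t\ge1),\qquad\operatorname{Fix}(\mathcal S)=\{se:s\ge0\}.$$
Since $\chi_t(s)\to\max\{s,0\}$ uniformly on bounded sets, the semigroup is u.a.r.

To check the profile, let $t\ge1$. It suffices to bound $\|\Gamma'(\chi_t(s))\|\,\chi_t'(s)$ by $k(t)$ almost everywhere. If a jump of $V$ separates $s$ from $\chi_t(s)$, this product is at most $2\cdot\frac12=1$. Otherwise $\chi_t(s)$ is not in a buffer. If it is in the $m$th bend, then $\chi_t(s)\ge c_m+\nu_mt$, and the product is at most $1+\varepsilon(t)\le k(t)$. In the remaining cases the product is $1$.

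*Step 5: the iteration.* Put $d_m=\nu_mh_m\le\rho_m$. By (3.8), $d_m/M\ge1/A(h_m)$. If $\Lambda(x)=c_m$, then $T(h_m)x=y:=\Gamma(c_m+d_m)$, and $\|y\|\le2^{1-m}\le1$. Let $z(\beta)=y+\beta(u-y)$. The function $\beta\mapsto\Lambda(z(\beta))$ is $M$-Lipschitzian and equals $c_m+d_m$ at $\beta=0$.

We claim that $\Lambda(z(2d_m))\le c_m$. Write $z(2d_m)=\Gamma(c_m)+\zeta$. Then
$$\|\zeta\|\le4Md_m,\qquad\langle\zeta,\phi(a_*)\rangle\le2d_m+2d_m(-2+1)=0.$$
We must show that $s-c_m\le Q(\Gamma(s)-\Gamma(c_m)-\zeta)$ for every $s$.

* For $s\le c_m$, use the functional $\phi(a_*)/2$.
* For $c_m\le s\le c_m+\nu_mP_m$, use $\phi(a_*)$.
* For larger $s$, Step 3 and (3.9) give some $\phi(a)$ with respect to which $[c_m,s]$ has surplus at least $\frac12\nu_m\int_0^{P_m}\varepsilon=4Md_m\ge\|\zeta\|$.

This proves the claim. Hence there is $\beta_m\in[d_m/M,2d_m]$ with $\Lambda(z(\beta_m))=c_m$.

By (3.11), $\Lambda(z(\|y\|))\ge0$. Since $c_{m+1}-c_m\ge2d_m$, there is also $\beta_m'\in[d_m/M,2^{1-m}]$ with $\Lambda(z(\beta_m'))=c_{m+1}$.

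Start at $x_0=\Gamma(c_1)$. At stage $m$, make $\lceil1/\beta_m\rceil$ steps of (1.1) with $(\alpha_n,t_n)=(\beta_m,h_m)$, followed by one step with $(\beta_m',h_m)$. These parameters have all the required properties, and $x_n\to0\in\operatorname{Fix}(\mathcal S)$. But $e\in\operatorname{Fix}(\mathcal S)$ and $\langle0-u,J(e-0)\rangle=-1$, so $0$ does not solve (1.4). $\square$

**Corollary 3.5.** *Let $E$ be of class $2$ with $\dim E\ge2$, for example a Hilbert space or an $L^p$ space, $1<p<\infty$, of dimension at least two. Let $k$ be a profile. Call a pair of sequences satisfying* (1.3) *successful if* (1.2) *converges strongly to the solution of* (1.4) *for every u.a.r. semigroup on $E$ with profile $k$ and a common fixed point, all $F,f,\gamma$ as in* (H2), *and every $x_0\in E$.*

(i) *All pairs satisfying* (1.3) *are successful if and only if*
$$\int_1^\infty\sqrt{k(t)-1}\,\frac{dt}t<\infty.$$

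(ii) *Let $A:[1,\infty)\to[1,\infty]$. All pairs satisfying* (1.3), *$1\le t_n\le t_{n+1}$ and $\alpha_n\ge1/A(t_n)$ are successful if and only if*
$$\lim_{t\to\infty}\int_t^{tA(t)}\sqrt{k(s)-1}\,\frac{ds}s=0.$$

*Proof.* Sufficiency follows from cases (a) and (b) of Theorem 3.1. Necessity follows from Theorem 3.4, with $A\equiv\infty$ for (i). $\square$

For instance, in these spaces the profile $k(t)=1+(1+\log t)^{-\beta}$, $\beta>0$, makes every pair satisfying (1.3) successful exactly when $\beta>2$.
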